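# The Sample Complexity of Laplacian-Based Feature Partitioning: Thresholds on Spheres and Long Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian-based feature partitioning (Peterfreund et al., 2025) splits the features of a dataset into groups while learning one row-stochastic graph per group. We show that its objective can need exponentially more samples than the task does. Our examples lie in the original noiseless model, with two equal groups, fixed perplexity and sufficiently many features. When the latent manifolds are unit spheres in $\mathbb R^m$, every global minimizer performs at chance with $e^{o(m)}$ samples, because the optimal partition turns two samples into artificial hubs. Requiring symmetric graphs lowers the recovery threshold to order $m/\log m$, and the threshold over all estimators has order $\sqrt m$. For a family of closed curves of length of order $V$, the three thresholds have orders $V$, $V^{4/5}$ and $V^{1/2}$. We prove both sides of all six thresholds. Finally, for any fixed number of groups of comparable size, with or without a shared latent variable, we give a polynomial-time algorithm that reaches any fixed accuracy from $O(\sqrt V)$ samples, under a covering bound of volume $V$ and a non-concentration condition.

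## 1. Introduction

When different groups of features are driven by different latent variables, it is natural to separate the groups before embedding the data. Peterfreund et al. (2025) do this by minimizing a graph smoothness score jointly over a feature partition and one affinity matrix per part. As in tSNE, each row of an affinity matrix is a probability vector subject to a perplexity constraint.

Their analysis shows that, for two groups, the limiting landscape of a surrogate objective favors the correct partition. It holds the latent manifolds fixed and evaluates partitions specified independently of the data. This leaves two questions open. How many samples does the actual minimizer need as the manifolds grow? How much could another method save?

We answer both questions for two families of latent manifolds.

| Method | Spheres in $\mathbb R^m$ | Curves of length $\asymp V$ |
|---|---|---|
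| Original objective | $e^{\Theta(m)}$ | $V$ |
| Same objective, symmetric graphs | $m/\log m$ | $V^{4/5}$ |
| Best estimator | $m^{1/2}$ | $V^{1/2}$ |

*Table 1. Sample size at which recovery of two equal groups passes from chance level to vanishing error. The perplexity is fixed. Theorems 5.1 and 5.2 give the exact ranges and the required numbers of features.*

The first row has a simple cause. Pick two samples and assign each feature according to which of the two has the smaller absolute value in it. Each chosen sample then has an unusually small norm on its own part, so it is unusually close to all other samples there. A row-stochastic graph can direct every row to this *hub*. The gain is a constant fraction of the objective, and it beats the true structure as long as most samples lack a strongly correlated neighbor. All samples have asymptotically equal norms in the full data: it is the optimization over partitions that creates the hubs.

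Symmetry removes the hubs and exposes a second obstruction. A single graph can serve both groups until some samples have *different* close neighbors in the two groups. On the curves there are about $N^3/V^2$ such conflicts among $N$ samples, while fitting random fluctuations gains about $\sqrt N$. Balancing these gives the exponent $4/5$. An unrestricted estimator needs only one sufficiently close pair per group, which gives the exponent $1/2$.

## 2. Related Work

The closest work is Peterfreund et al. (2025), whose model and Problem 3.3 we study. Our results do not contradict their Theorems 4.3 and 4.4, which concern the fixed-manifold surrogate described above. Chen et al. (2026) group features by the discrete clusterings they induce, and show that an oracle solution is a local optimum of their criterion. We know of no earlier sample-size lower bound for Laplacian-based feature partitioning.

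That points near the center of high-dimensional data become hubs is well known (Radovanović et al., 2010). Landa et al. (2021) showed that doubly stochastic normalization cancels sample-dependent offsets in squared distances caused by heteroskedastic noise. We use the same cancellation for offsets created by the partition. Our symmetric constraint set is that of Van Assel et al. (2023), with the diagonal set to zero.

Square-root sample sizes from collisions are classical in distribution testing (Goldreich & Ron, 2000; Paninski, 2008), and Grillet & Souto (2022) use close pairs to estimate manifold dimension. Separating Gaussians by quadratic statistics is also standard (see Bakshi & Kothari, 2020). Proposition 4.4 applies these standard ideas to provide a benchmark. The main new results are the descriptions of global minimizers in Theorems 4.1 and 4.3, and the thresholds they yield.

**Notations:** $\|y\|_S^2=\sum_{d\in S}y_d^2$, with inner product $\langle\cdot,\cdot\rangle_S$. Matrices carry the Frobenius inner product. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". $Z$ is a standard normal variable, and $c,C$ are positive constants that may change between uses.

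## 3. Setting

### 3.1. The data model

The features $\{1,\dots,D\}$ form unknown groups $T_1,\dots,T_K$. The $N$ samples are i.i.d. Sample $i$ has independent latent vectors $x_i^{(0)},\dots,x_i^{(K)}$, of which $x_i^{(0)}$ is shared and may be absent. With $z_i^{(s)}=(x_i^{(s)},x_i^{(0)})$, we observe

$$(y_i)_d=|T_s|^{-1/2}\langle p_d,z_i^{(s)}\rangle,\qquad d\in T_s,\tag{1}$$

where the $p_d$ are independent standard Gaussian vectors. This is model (15) of Peterfreund et al. (2025).

Except in Theorem 4.5, we take $K=2$, $|T_1|=|T_2|=n=D/2$, unit vectors $z_i^{(s)}$, and even $N\to\infty$. We drop the common factor $n^{-1/2}$. Given the latent vectors, the features $g_d=((y_i)_d)_{i\le N}$ are then independent, with

$$g_d\sim\mathcal N(0,\Sigma_s)\ \text{ for }d\in T_s,\qquad \Sigma_s(i,j)=\langle z_i^{(s)},z_j^{(s)}\rangle .$$

We write $\mathbb E_s$ for expectation over $g\sim\mathcal N(0,\Sigma_s)$. The error of a partition $(S_1,S_2)$ is

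$$\operatorname{err}=D^{-1}\min\{|S_1\triangle T_1|,\,|S_1\triangle T_2|\}\in[0,1/2].$$

### 3.2. Two optimization problems

Fix a perplexity $1\le\alpha\le N-1$. Let $\mathcal R$ be the set of $N\times N$ matrices with zero diagonal whose rows are probability vectors of entropy at least $\log\alpha$. Let $\mathcal S$ be its symmetric members. Define

$$G=\sum_{k=1}^2\sum_{i,j}W^{(k)}_{ij}\|y_i-y_j\|_{S_k}^2 .$$

**Problem R.** Minimize $G$ over partitions $(S_1,S_2)$ and $W^{(1)},W^{(2)}\in\mathcal R$.

**Problem S.** Minimize $G$ over partitions $(S_1,S_2)$ and $W^{(1)},W^{(2)}\in\mathcal S$.

Problem R is the original problem. Problem S differs from symmetrizing afterwards, since replacing $W$ by $(W+W^\top)/2$ does not change $G$.

A problem is *consistent* if the largest error among its global minimizers tends to $0$ in probability. It is *at chance* if the smallest error among them tends to $1/2$ in probability. We use the same terms for estimators.

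## 4. Analysis

The first four results are stated for deterministic sequences $\Sigma_1,\Sigma_2$, so they allow any dependence between the groups' latent variables. They extend to random sequences that satisfy the hypotheses in probability, by conditioning along almost surely convergent subsequences. Proofs are in Appendix B.1.

We begin by identifying the minimizers of Problem R when most samples have no strongly correlated neighbor. Put

$$\kappa=\max_s\frac1N\sum_i\max_{j\ne i}|\Sigma_s(i,j)|,\qquad \Delta_\eta=\max_{s,i}\#\{j:|\Sigma_s(i,j)|>\eta\}.$$

**Theorem 4.1.** *Suppose $D\gg\log N$, $\kappa\to0$ and $\log\alpha/\log N\to\gamma\in[0,1)$. If $\gamma>0$, suppose also that $\Delta_\eta=N^{o(1)}$ for every $\eta\in(0,1)$. Then:*

1. *The true partition has $G=(2+o_P(1))ND$ for all graphs in $\mathcal R$, whereas the minimum of Problem R is $\big(2-\frac{2(1-\gamma)}{\pi}+o_P(1)\big)ND$.*
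2. *For every minimizer there are samples $h_1,h_2$ such that $S_1$ differs from $\{d:|g_{d,h_1}|<|g_{d,h_2}|\}$ in $o_P(D)$ features, uniformly over minimizers.*
3. *Problem R is at chance.*

With dense sampling both problems succeed. Let $\sigma_{ij,s}=\|z_i^{(s)}-z_j^{(s)}\|$ and $J=\sum_i\min_{j\ne i}(\sigma_{ij,1}^2+\sigma_{ij,2}^2)$.

**Proposition 4.2.** *Let $\mathcal W$ be $\mathcal R$ or $\mathcal S$. Suppose $D\gg\log N$, $J>0$, and $\min_{W\in\mathcal W}\sum_{i,j}W_{ij}\sigma_{ij,s}^2=o(J)$ for $s=1,2$. Then the corresponding problem is consistent.*

Problem S can succeed much earlier. The relevant quantity is the loss $\Gamma$ from forcing the two groups to share a graph:

$$\mu(X)=\max_{W\in\mathcal S}\langle W,X\rangle,\qquad \Gamma=\mu(\Sigma_1)+\mu(\Sigma_2)-\mu(\Sigma_1+\Sigma_2).$$

Let $F=\max_s\|\Sigma_s\|_F$, so that $F\ge\sqrt N$.

**Theorem 4.3.** *Suppose $D\gg N\log N$.*

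*(a) If $\Gamma\gg F$, then Problem S is consistent.*

*(b) Suppose $\|\Sigma_s-I\|_F=o(\sqrt N)$ for $s=1,2$. Suppose also that some $W,W'\in\mathcal S$ satisfy $\|W-W'\|_F^2\ge(2-o(1))N$ and*

$$\min\{\langle W,\Sigma_s\rangle,\langle W',\Sigma_s\rangle\}\ge\mu(\Sigma_s)-o(\sqrt N),\qquad s=1,2.$$

*Then Problem S is at chance.*

We next consider unrestricted estimators. The two algorithms are described in Appendix A.

**Proposition 4.4.** *(a) Let $(T_1,T_2)$ be a uniformly random balanced partition. If $D\to\infty$ and $\|\Sigma_s-I\|_F\to0$ for $s=1,2$, then every estimator is at chance, even if it knows $\Sigma_1,\Sigma_2$.*

*(b) If $\max_s\|\Sigma_s\|_{\rm op}=O(1)$, $\Lambda=\|\Sigma_1-\Sigma_2\|_F\to\infty$ and $D\gg(N/\Lambda)^4$, then Algorithm 1 is consistent.*

The last result applies to the general model (1), including a shared variable.

**Theorem 4.5.** *Fix $K\ge2$, $\nu,B\ge1$ and $\beta,\varepsilon\in(0,1)$. Suppose that for each $s=1,\dots,K$ we have $|T_s|\ge\beta D$ and, for all $r\in(0,1]$:*

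*(i) the support of $z^{(s)}$ can be divided into at most $Vr^{-\nu}$ measurable cells of diameter at most $r$;*

*(ii) $\Pr(\|x_1^{(s)}-x_2^{(s)}\|\le r)\le Br$.*

*There is $C=C(K,\nu,B,\beta,\varepsilon)$ such that, if $N\ge C\sqrt V$ and $D\ge C\log N$, then with probability at least $1-\varepsilon$ Algorithm 2 misassigns at most $\varepsilon D$ features, up to relabeling. It uses $O_K(N^2D\log D)$ operations.*

Condition (i) holds for a closed $\nu$-dimensional manifold of reach at least one, with $V$ a $\nu$-dependent multiple of its volume (Niyogi et al., 2008).

## 5. Examples

In both examples the groups have independent latent variables and no shared variable. Statements about all estimators refer to a uniformly random balanced true partition. Proofs are in Appendix B.2.

### 5.1. Product of two spheres

Let each $z_i^{(s)}$ be uniform on the unit sphere of $\mathbb R^m$.

**Theorem 5.1.** *Let $m,N\to\infty$ with $\alpha$ fixed.*

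1. *Let $D\gg\log N$. Problem R is at chance if $\log N\ll m$, and consistent if $\log N\gg m$.*
2. *Let $D\gg N\log N$. Problem S is at chance if $N\ll m/\log m$. It is consistent if $N\gg m/\log m$ and $\log N\ll m$.*
3. *Every estimator is at chance if $N\ll\sqrt m$ and $D\to\infty$. A polynomial-time estimator is consistent if $N\gg\sqrt m$ and $D\gg m^2$.*

*The failure in part 1 also holds for any varying $\alpha\le N^{1-\delta}$, with $\delta>0$ fixed.*

### 5.2. Product of two long curves

The three thresholds differ even in intrinsic dimension one. Let $\varphi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and $\varphi(t)=0$ otherwise. For an integer $V\ge10$ and $u\in\mathbb R/V\mathbb Z$, let $z(u)\in\mathbb R^V$ be the unit vector proportional to $(\varphi(\operatorname{dist}(u,a)))_{a\in\mathbb Z/V\mathbb Z}$. This describes a bump moving around a ring of $V$ sensors. By Lemma B.4, it traces a smooth embedded closed curve of length of order $V$. Set $z_i^{(s)}=z(u_i^{(s)})$, with independent uniform $u_i^{(s)}$.

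**Theorem 5.2.** *Let $V,N\to\infty$ with $\alpha$ fixed.*

1. *Let $D\gg\log N$. Problem R is at chance if $N\ll V$, and consistent if $N\gg V$.*
2. *Let $D\gg N\log N$. Problem S is at chance if $N\ll V^{4/5}$, and consistent if $N\gg V^{4/5}$.*
3. *Let $D\gg\log N$. Every estimator is at chance if $N\ll\sqrt V$. A polynomial-time estimator is consistent if $N\gg\sqrt V$.*

*The failure in part 1 also holds for any varying $\alpha\le N^{1-\delta}$, with $\delta>0$ fixed.*

These curves satisfy the hypotheses of Theorem 4.5 with $\nu=1$, an absolute constant $B$, and $CV$ in place of $V$. The order $\sqrt V$ in that theorem therefore cannot be improved.

## 6. Discussion

Row-stochastic graphs can be exploited once the features defining the distances are optimized as well. In the failure regimes above, solving the original problem more accurately cannot help, since its exact solutions are uninformative. Symmetry gives an exponential saving on spheres, but remains polynomially suboptimal in both examples. Under the hypotheses of Theorem 4.5, the partition can be learned to fixed accuracy from $O(\sqrt V)$ samples, far fewer than the order $V$ needed to cover the curves.

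Our failure results concern two equal groups and global minimizers. They do not describe the local optimum that a particular heuristic returns. We do not give an efficient algorithm for Problem S, and Theorem 4.3 requires $D\gg N\log N$. Perplexities of size $N^{1-o(1)}$ are not covered by Theorem 4.1.

## A. The Algorithms

**Algorithm 1 (quadratic PCA).** Regard the matrices $g_dg_d^\top$ as vectors and subtract their empirical mean. Split the features by the sign of their first principal component score.

**Algorithm 2 (gap search).** Set $\eta=\min\{\beta/10,\varepsilon/(2K)\}$. Choose $\ell\ge2$ with $\Pr(1/\ell<|Z|\le\ell)\ge1-\eta/2$.

1. For each pair $e=\{i,j\}$, sort the numbers $\delta_{e,d}=|(y_i)_d-(y_j)_d|$.
2. For each value $t$ in this list, call $A=\{d:\delta_{e,d}\le t\}$ a *candidate* if $|A|\ge\beta D/2$ and at most $\eta D$ entries of the list lie in the window $(t,\ell^2t]$.
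3. Repeat $K$ times: select a smallest candidate among those meeting each previously selected set in at most $4\eta D$ features.
4. Assign each feature to the first selected set containing it, and arbitrarily if there is none.

## B. Proofs

*Proofs overview.* Lemmas B.1 and B.2 reduce Problem R to an optimization over sample norms, which is solved in the proof of Theorem 4.1. Lemma B.3 reduces Problem S to a problem about Gaussian quadratic forms. Appendix B.2 verifies the hypotheses of Section 4 for the examples.

### B.1. Proofs of Section 4

**Lemma B.1.** *Let $D\gg\log N$. Fix $k$ and a measurable $\psi:\mathbb R^k\to\mathbb R$ with $|\psi(v)|\le C(1+\|v\|^2)$. Then*

$$\max_{s,i_1,\dots,i_k}\Big|\frac1n\sum_{d\in T_s}\psi(g_{d,i_1},\dots,g_{d,i_k})-\mathbb E_s\psi(g_{i_1},\dots,g_{i_k})\Big|=o_P(1).$$

*Proof.* Every coordinate is standard normal, so the summands have uniformly bounded subexponential norms. By Bernstein's inequality, a deviation of $\varepsilon$ has probability at most $2e^{-c(\varepsilon)n}$. Take a union bound over the $2N^k$ choices. ∎

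**Lemma B.2.** *If $D\gg\log N$ and $\kappa\to0$, then*

$$\max_S\sum_i\max_{j\ne i}|\langle y_i,y_j\rangle_S|=o_P(ND).$$

*Proof.* Given $S$, let $j(i)\ne i$ attain the inner maximum, with sign $\theta_i$. Put $X_i(g)=\theta_ig_ig_{j(i)}$. Fix $k$, and let $I_1,\dots,I_k$ be auxiliary independent uniform indices. By Jensen's inequality, the sum divided by $ND$ is at most

$$\mathbb E_I\,\frac1D\sum_{d=1}^D\Big|\frac1k\sum_{a=1}^kX_{I_a}(g_d)\Big|.$$

Apply Lemma B.1 with $2k$ coordinates to each of the $2^k$ sign patterns. Uniformly over all maps $j(\cdot)$ and all signs, the display is at most $\max_s\mathbb E_I\mathbb E_s|k^{-1}\sum_aX_{I_a}|+o_P(1)$.

The Gaussian fourth-moment formula gives

$$|\mathbb E_sX_iX_l|\le|\Sigma_s(i,j(i))|+|\Sigma_s(i,l)|+|\Sigma_s(i,j(l))|.$$

For fixed $l$, the average over $i$ is at most $3\kappa+2/N$. Hence $\mathbb E_I\mathbb E_s(k^{-1}\sum_aX_{I_a})^2\le3/k+3\kappa+2/N$. Apply Cauchy–Schwarz, let $N\to\infty$, and then let $k\to\infty$. ∎

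*Proof of Theorem 4.1.* Define $b_j(S)=D^{-1}\sum_{d\in S}(1-g_{d,j}^2)$. By Lemma B.1, $\|y_j\|^2=(1+o_P(1))D$ uniformly in $j$. In particular, w.h.p. $|b_j(S)|\le2$ for all $j$ and $S$. Expanding the squared distances and using Lemma B.2 gives, uniformly over feasible solutions,

$$\frac G{ND}=2-\frac1N\sum_k\sum_{i,j}W^{(k)}_{ij}\,b_j(S_k)+o_P(1).\tag{2}$$

Lemma B.1 also gives $\max_j|b_j(T_s)|=o_P(1)$, which proves the claim about the true partition.

*Step 1: optimizing the graphs.* We claim that, uniformly in $S$,

$$\max_{W\in\mathcal R}\frac1N\sum_{i,j}W_{ij}b_j(S)=(1-\gamma)\max_jb_j(S)+o_P(1).\tag{3}$$

Let $h$ maximize $b_h(S)$, and put $a=1-\log\alpha/\log(N-1)$, so that $a\to1-\gamma$. Let row $i\ne h$ be the mixture of a point mass at $h$, with weight $a$, and the uniform distribution on $\{j\ne i\}$. Let row $h$ be uniform on $\{j\ne h\}$. Concavity of entropy makes this matrix feasible. Its value is

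$$a\,b_h(S)+(1-a)N^{-1}\sum_jb_j(S)+O(1/N).\tag{4}$$

If $\gamma=0$, this proves (3), the upper bound being trivial.

Let $\gamma>0$. Fix $\varepsilon>0$, and choose $k$ and $\eta\in(0,1)$ with $\sqrt{2/k+2\eta^2}<\varepsilon/2$. Suppose at least $2k\Delta_\eta$ indices have $b_j(S)>\varepsilon$. We can then greedily pick $k$ of them, $j_1,\dots,j_k$, with all pairwise correlations at most $\eta$ in absolute value in both groups. Since $\operatorname{Cov}_s(g_i^2,g_j^2)=2\Sigma_s(i,j)^2$, Lemma B.1 yields

$$\varepsilon<\frac1D\sum_{d=1}^D\Big|\frac1k\sum_{t=1}^k(1-g_{d,j_t}^2)\Big|\le\sqrt{2/k+2\eta^2}+o_P(1),$$

which w.h.p. is impossible. The same argument applies to indices with $b_j(S)<-\varepsilon$. So w.h.p., for all $S$, the set $H=\{j:|b_j(S)|>\varepsilon\}$ has size at most $4k\Delta_\eta=N^{o(1)}$.

The average in (4) is therefore at least $-\varepsilon-o(1)$, which gives the lower bound in (3). For the upper bound, a feasible row with mass $\lambda$ on $H$ satisfies

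$$\log\alpha\le\log2+\log(4k\Delta_\eta)+(1-\lambda)\log N.$$

Thus $\lambda\le1-\gamma+o(1)$. Since $b_h(S)\ge-\varepsilon$, the row has value at most $(1-\gamma)b_h(S)+2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, (3) follows.

*Step 2: optimizing the partition.* If $g,g'$ are jointly standard normal with correlation $\rho$, then $g-g'$ and $g+g'$ are independent. Hence

$$\mathbb E\min(g^2,g'^2)=1-\tfrac12\mathbb E|g-g'|\,\mathbb E|g+g'|=1-\tfrac2\pi\sqrt{1-\rho^2}.$$

For any $h_1,h_2$, let $E=S_1\triangle\{d:|g_{d,h_1}|<|g_{d,h_2}|\}$. By Lemma B.1, uniformly over $h_1,h_2$ and partitions,

$$b_{h_1}(S_1)+b_{h_2}(S_2)=\frac1\pi\sum_s\sqrt{1-\Sigma_s(h_1,h_2)^2}-\frac1D\sum_{d\in E}|g_{d,h_1}^2-g_{d,h_2}^2|+o_P(1).\tag{5}$$

Some pair has $|\Sigma_1(h_1,h_2)|+|\Sigma_2(h_1,h_2)|\le2\kappa$. Taking $E=\emptyset$ for this pair shows that the maximum of (5) is $2/\pi+o_P(1)$. With (2) and (3), this proves part 1.

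For a minimizer, choose $h_k$ to maximize $b_h(S_k)$. Since $\gamma<1$, expression (5) is then $2/\pi-o_P(1)$. So both correlations $\Sigma_s(h_1,h_2)$ are $o_P(1)$, and the sum over $E$ is $o_P(D)$. For each fixed $t>0$,

$$|E|\le\#\{d:|g_{d,h_1}^2-g_{d,h_2}^2|\le t\}+o_P(D).$$

Moreover, $\Pr(|g^2-g'^2|\le t)\to0$ as $t\to0$, uniformly over $|\rho|\le1/2$. Lemma B.1 now gives $|E|=o_P(D)$, proving part 2.

Finally, exchangeability gives $\Pr(|g|<|g'|)=1/2$ whenever $|\rho|<1$. By Lemma B.1 and part 2, $S_1$ contains a fraction $1/2+o_P(1)$ of each true group. This proves part 3. ∎

*Proof of Proposition 4.2.* Fix $\varepsilon\in(0,1/2)$. Note that $\Pr(|Z|\le\varepsilon/4)\le\varepsilon/5$. By Bernstein's inequality and a union bound, w.h.p. the following hold for all $i,j,s$:

- $\|y_i-y_j\|_{T_s}^2\le D\sigma_{ij,s}^2$;
- at most $\varepsilon D/4$ features $d\in T_s$ have $|g_{d,i}-g_{d,j}|<\varepsilon\sigma_{ij,s}/4$.

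By the first property, the true partition attains $G=o(DJ)$.

If $\operatorname{err}>\varepsilon$, some part contains at least $\varepsilon D/2$ features from each group. Otherwise each part would contain fewer than $\varepsilon D/2$ features of some group. These two groups would have to differ, giving $\operatorname{err}<\varepsilon$. By the second property, such a mixed part contributes at least $\varepsilon^3DJ/64$ to $G$, so the partition is not optimal. ∎

**Lemma B.3.** *Let $D\gg N\log N$, and let $\psi:\mathbb R\to\mathbb R$ be $L$-Lipschitz, where $\psi$ and $L$ may depend on $N$. Then*

$$\sup_{A:\ \sum|A_{ij}|\le2N}\Big|\frac1n\sum_{d\in T_s}\psi(g_d^\top Ag_d)-\mathbb E_s\psi(g^\top Ag)\Big|=o_P(L\sqrt N).$$

*Proof.* We may assume $\psi(0)=0$. Let $\epsilon_d$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) bound the expected supremum by

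$$4L\,\mathbb E\sup_A\Big|\frac1n\sum_d\epsilon_dg_d^\top Ag_d\Big|\le8LN\,\mathbb E\max_{i,j}\Big|\frac1n\sum_d\epsilon_dg_{d,i}g_{d,j}\Big|.$$

By Bernstein's inequality, this is $O(LN\sqrt{\log N/D})=o(L\sqrt N)$. ∎

*Proof of Theorem 4.3.* Write $q_k(g)=g^\top W^{(k)}g$ and $Q=q_1-q_2$. Members of $\mathcal S$ are doubly stochastic, so they have operator norm one and

$$G=2\sum_d\|g_d\|^2-2\sum_k\sum_{d\in S_k}q_k(g_d).$$

A minimizer therefore puts $d$ in $S_1$ when $Q(g_d)>0$, and in $S_2$ when $Q(g_d)<0$. Its graphs maximize $\sum_d\max(q_1,q_2)(g_d)$. Since $\max(q_1,q_2)=q_2+Q_+$, Lemma B.3 shows that they maximize

$$\Phi=\sum_s\mathbb E_s\max(q_1,q_2)$$

to within $o_P(\sqrt N)$. Put $\mu_{k,s}=\langle W^{(k)},\Sigma_s\rangle=\mathbb E_sq_k$.

*(a)* We have $\operatorname{Var}_sq_k=2\operatorname{tr}[(W^{(k)}\Sigma_s)^2]\le2F^2$. Hence

$$\max_k\mu_{k,s}\le\mathbb E_s\max(q_1,q_2)\le\max_k\mu_{k,s}+2F.$$

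Choosing one optimal graph for each group gives $\max\Phi\ge\mu(\Sigma_1)+\mu(\Sigma_2)$. So w.h.p., at every minimizer, the deficits $e_s=\mu(\Sigma_s)-\max_k\mu_{k,s}$ satisfy $e_1+e_2\le5F$. Let $k(s)$ attain this maximum. For $\{s,s'\}=\{1,2\}$,

$$\mu_{k(s),s'}\le\mu(\Sigma_1+\Sigma_2)-\mu_{k(s),s}=\mu_{k(s'),s'}-\Gamma+e_1+e_2.$$

Thus $k(1)\ne k(2)$, and we relabel so that $k(s)=s$. Then $\mathbb E_1Q\ge\Gamma-5F$ and $\operatorname{Var}_1Q\le8F^2$.

Apply Lemma B.3 to an $N^{-1/2}$-Lipschitz function lying between $\mathbf 1\{t\le0\}$ and $\mathbf 1\{t\le\sqrt N\}$. By Chebyshev's inequality, the fraction of $T_1$ with $Q\le0$ is at most $8F^2/(\Gamma-6F)^2+o_P(1)=o_P(1)$. The argument for $T_2$ is symmetric.

*(b)* All deterministic estimates below are uniform over pairs of graphs. Let $A=W^{(1)}-W^{(2)}$ and $R_s=\Sigma_s-I$. Then $\|A\|_{\rm op}\le2$. Since the graphs are nonnegative, $\|A\|_F^2\le\|W^{(1)}\|_F^2+\|W^{(2)}\|_F^2\le2N$. Write $\mathbb E_sQ=\delta_s\sqrt N$ and $\operatorname{Var}_sQ=v_sN$. Then

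$$v_sN=2\|A\|_F^2+4\operatorname{tr}(A^2R_s)+2\operatorname{tr}(AR_sAR_s)=2\|A\|_F^2+o(N).$$

In particular, $v_s\le4+o(1)$.

Diagonalizing $\Sigma_s^{1/2}A\Sigma_s^{1/2}$ expresses $Q-\mathbb E_sQ$ as $\sum_l\lambda_l(Z_l^2-1)$, with independent standard normal $Z_l$ and $|\lambda_l|\le2(1+\|R_s\|_F)=o(\sqrt N)$. The $L^1$ Berry–Esseen inequality (Goldstein, 2010) states that a sum of independent centered variables $X_l$ with total variance $v>0$ is within Wasserstein-1 distance $\sum_l\mathbb E|X_l|^3/v$ of $\mathcal N(0,v)$. Here that bound is $O(\max_l|\lambda_l|)$. So $Q/\sqrt N$ is within $o(1)$ of $\mathcal N(\delta_s,v_s)$ in this distance, which is trivially true also when $v_s=0$. Consequently,

$$\Phi=\sum_s\Big(\max_k\mu_{k,s}+\sqrt N f(v_s,\delta_s)\Big)+o(\sqrt N),\qquad f(v,\delta)=\mathbb E(\sqrt vZ-|\delta|)_+ .$$

The pair $(W,W')$ has $(v_s,\delta_s)\to(4,0)$. It gives

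$$\max\Phi\ge\mu(\Sigma_1)+\mu(\Sigma_2)+2\sqrt Nf(4,0)-o(\sqrt N).$$

Every pair satisfies $\max_k\mu_{k,s}\le\mu(\Sigma_s)$ and $f(v_s,\delta_s)\le f(4,0)+o(1)$. Hence a minimizer has $f(v_s,\delta_s)=f(4,0)+o_P(1)$ for both $s$. For $v>0$, the function $f$ is strictly increasing in $v$ and strictly decreasing in $|\delta|$, so this forces $(v_s,\delta_s)\to(4,0)$.

Thus $Q/\sqrt N$ approaches $\mathcal N(0,4)$ under both groups. Apply Lemma B.3 to $\min\{1,(\pm t)_+/(\eta\sqrt N)\}$, and then let $\eta\to0$. Each strict sign of $Q$ occurs on a fraction $1/2+o_P(1)$ of each group, which proves the claim. ∎

*Proof of Proposition 4.4.* *(a)* Let $P$ be the joint law of the true partition and the data. Let $P_0$ be the law under which the features are instead i.i.d. $\mathcal N(0,I)$, independent of the partition. The Gaussian relative entropy formula and the inequality $t-\log(1+t)\le t^2$ for $t\ge-1/2$ give

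$$\mathrm{KL}(P\|P_0)\le\tfrac n2\sum_s\|\Sigma_s-I\|_F^2=o(D).$$

Let $\mathcal E=\{\operatorname{err}\le1/2-\varepsilon\}$. Hoeffding's inequality for sampling without replacement gives $P_0(\mathcal E)\le2e^{-\varepsilon^2D}$. By data processing,

$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\varepsilon^2D-\log2}\to0.$$

*(b)* Let $X_d=g_dg_d^\top-(\Sigma_1+\Sigma_2)/2$ and $\Theta=(\Sigma_1-\Sigma_2)/2$. Then $\mathbb EX_d=t_d\Theta$, where $t_d=\pm1$ is the group label. For symmetric $A$ and $d\in T_s$,

$$\operatorname{Var}\langle A,X_d\rangle\le2\|\Sigma_s\|_{\rm op}^2\|A\|_F^2=O(\|A\|_F^2).$$

Also $\mathbb E\|X_d\|_F^4=O(N^4)$, and the empirical mean satisfies $\|\bar X\|_F^2=O_P(N^2/D)=o_P(\Lambda^2)$. A second-moment bound in Hilbert–Schmidt norm shows that the empirical covariance $\hat C$ satisfies

$$\|\hat C-\Theta\otimes\Theta\|_{\rm op}=O(1)+O_P(N^2/\sqrt D)=o_P(\Lambda^2).$$

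Up to sign, its leading unit eigenvector $\hat u$ is therefore within $o_P(1)$ of $u=\Theta/\|\Theta\|_F$. Splitting $\hat u=u+(\hat u-u)$ gives

$$\frac1D\sum_d\big(\langle\hat u,X_d-\bar X\rangle-t_d\Lambda/2\big)^2\le O_P(1)+3\|\bar X\|_F^2+3\|\hat C\|_{\rm op}\|\hat u-u\|_F^2=o_P(\Lambda^2).$$

Each misassigned feature contributes at least $\Lambda^2/(4D)$ to the left side, so there are $o_P(D)$ of them. ∎

*Proof of Theorem 4.5.* Given the latent vectors, $\delta_{e,d}$ is distributed as $\tau_{e,s}|Z|$ for $d\in T_s$, where $\tau_{e,s}=\|z_i^{(s)}-z_j^{(s)}\|/\sqrt{|T_s|}$. By (ii), $\tau_{e,s}>0$ almost surely. Call $d$ *typical* for $e$ if $\tau_{e,s}/\ell<\delta_{e,d}\le\ell\tau_{e,s}$. By Hoeffding's inequality, every pair has at most $\eta D$ atypical features, except with probability $N^2e^{-\eta^2D/2}\le\varepsilon/2$. Assume this event.

*Every candidate is close to a union of groups.* Consider a candidate with pair $e$ and threshold $t$. If $\tau_{e,s}/\ell\ge t$, the typical features of $T_s$ lie outside it. Otherwise they lie in the candidate or in its window. So the candidate differs from a union of groups in at most $2\eta D$ features. This union is nonempty because $2\eta<\beta/2$.

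*Every group is close to a candidate.* Set $R=\varepsilon/(4BK^2)$ and $r=\sqrt\beta R/\ell^4$. For a distribution on $M$ cells, $N$ independent draws are all distinct with probability at most $e^{-N(N-1)/(2M)}$, because the uniform distribution maximizes this probability. By (i), for large $C$, every $s$ has a pair $e_s=\{i,j\}$ with $\|z_i^{(s)}-z_j^{(s)}\|\le r$, except with total probability $\varepsilon/4$.

Take $e_s$ to be the first such pair. It is independent of the samples of $x^{(s')}$ for every other group $s'$. By (ii), $\|x_i^{(s')}-x_j^{(s')}\|>R$ for all these pairs and groups, except with probability $K^2BR=\varepsilon/4$. Then $\tau_{e_s,s'}>\ell^4\tau_{e_s,s}$.

The threshold $t=\ell\tau_{e_s,s}$ includes all typical features of $T_s$, and all other typical features lie above $\ell^2t$. Lowering $t$ to the largest observed value not exceeding it preserves the set and adds no feature to the window. We obtain a candidate $A_s^*$ with $|A_s^*\triangle T_s|\le\eta D$.

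*Selection.* Suppose the sets selected so far are within $2\eta D$ of distinct groups. For every remaining group, $A_s^*$ meets each selected set in at most $3\eta D$ features, so it is eligible. A candidate whose union contains an earlier group is ineligible, since its overlap is at least $(\beta-4\eta)D>4\eta D$. A candidate whose union contains a remaining group $T_s$ and another group has size at least $|T_s|+(\beta-2\eta)D>|A_s^*|$, so it is not selected. The next selected set is therefore within $2\eta D$ of one new group.

At most $2K\eta D\le\varepsilon D$ features are misassigned. Each sorted list is scanned $K$ times while maintaining at most $K$ overlap counts, which gives the running time. ∎

### B.2. Proofs of Section 5

We use one construction repeatedly, with $\alpha$ fixed. Let $U=(\mathbf 1\mathbf 1^\top-I)/(N-1)$. For a permutation matrix $\Pi$ without fixed points, set

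$$W_\Pi=a\Pi+(1-a)U,\qquad w=a+\frac{1-a}{N-1},$$

where $a\in[0,1]$ is the largest value giving row entropy at least $\log\alpha$. Concavity of entropy gives three facts:

- $a\ge1-\log\alpha/\log(N-1)$, so $a,w\to1$.
- $(W_\Pi+W_\Pi^\top)/2\in\mathcal S$. In particular, $W_\Pi\in\mathcal S$ if $\Pi$ is a perfect matching.
- Every entry of every matrix in $\mathcal R$ is at most $w$, since averaging the other off-diagonal entries of its row cannot decrease the entropy.

*Proof of Theorem 5.1.* For $i\ne j$, the variable $\Sigma_s(i,j)$ has density $c_m(1-t^2)^{(m-3)/2}$ with $c_m\asymp\sqrt m$. Its variance is $1/m$, and $\mathbb Ee^{\lambda\Sigma_s(i,j)}\le e^{\lambda^2/(2m)}$. By rotational invariance, the off-diagonal entries in one row are independent. With $\tau=\sqrt{\log N/m}$, it follows that

$$\max_{i\ne j}|\Sigma_s(i,j)|=O_P(\tau),\qquad\|\Sigma_s-I\|_F=O_P(N/\sqrt m).\tag{6}$$

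*Part 1.* If $\log N\ll m$, then (6) gives $\kappa=o_P(1)$ and $\Delta_\eta=1$ w.h.p. Theorem 4.1 applies. For varying $\alpha\le N^{1-\delta}$, apply it along subsequences on which $\log\alpha/\log N$ converges.

If $\log N\gg m$, then $r_0=N^{-1/(m-1)}\to0$. We use the spherical cap bounds

$$(r/4)^{m-1}\le\Pr(\sigma_{ij,s}\le r)\le(2r)^{m-1},\qquad0<r\le1.$$

For each $i$, divide the other samples into $b=\lceil\alpha\rceil$ blocks of size at least $N/(2b)$. Give weight $1/b$ to the nearest sample, in group $s$, from each block. This defines a matrix in $\mathcal R$. For $4r_0\le r\le1$, each selected distance exceeds $r$ with probability at most $e^{-r/(8br_0)}$. Distances are at most $2$, so $\sum W_{ij}\sigma_{ij,s}^2=O_P(Nr_0^2)$.

For $\eta<1/4$, the probability that $i$ has a neighbor within $\sqrt{\eta r_0}$ in both groups is at most $(4\eta)^{m-1}\le4\eta$. By Markov's inequality, $J\ge N\eta r_0/2$ with probability at least $1-8\eta$. Proposition 4.2 applies.

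*Part 2, failure.* Here $N\log N\ll m$. By (6), $\|\Sigma_s-I\|_F=o_P(\sqrt N)$, and $|\langle W,\Sigma_s\rangle|=O_P(N\tau)=o_P(\sqrt N)$ uniformly over $W\in\mathcal S$. Two disjoint perfect matchings give $\|W_\Pi-W_{\Pi'}\|_F^2=2a^2N$. Theorem 4.3(b) applies.

*Part 2, success.* Here $N\log N\gg m$ and $\tau\to0$. Let $X=\Sigma_1+\Sigma_2$. For $j\ne i$ and $t\ge0$ we have $\Pr(X_{ij}>t)\le e^{-mt^2/4}$, so

$$\mathbb E\sum_{j\ne i}(X_{ij}-2\tau)_+\le N\int_{2\tau}^\infty e^{-mt^2/4}\,dt\le\frac{\tau}{\log N}.$$

Hence $\mu(\Sigma_1+\Sigma_2)\le(2+o_P(1))N\tau$.

To bound $\mu(\Sigma_s)$ from below, join $i\ne j$ when $\Sigma_s(i,j)\ge1.2\tau$. Integrating the density over $[1.2\tau,1.2\tau+m^{-1/2}]$ shows that the edge probability $p$ is at least $N^{-0.72-o(1)}$. By Chernoff's bound, w.h.p. all degrees are $(1+o(1))Np$. Give each edge weight $0.9/(Np)$. Row $i$ then lacks mass $r_i=0.1+o(1)$. Add the matrix $L$ with zero diagonal and

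$$L_{ij}=\frac{r_i+r_j}{N-2}-\frac{\sum_lr_l}{(N-1)(N-2)}=\frac{0.1+o(1)}N,\qquad i\ne j,$$

whose row sums are exactly $r_i$. The result is symmetric and stochastic. Its largest entry tends to zero, so its row entropies diverge and it belongs to $\mathcal S$. By (6), $|\langle L,\Sigma_s\rangle|\le\|L\|_F\|\Sigma_s-I\|_F=o_P(N\tau)$.

Thus $\mu(\Sigma_s)\ge(1.08-o_P(1))N\tau$ and $\Gamma\ge(0.16-o_P(1))N\tau$. Since $F=O_P(\sqrt N+N/\sqrt m)=o_P(N\tau)$, Theorem 4.3(a) applies.

*Part 3.* Failure follows from (6) and Proposition 4.4(a). For success, discard samples so that $\sqrt m\ll N\le m$. A matrix with $N$ independent isotropic rows in $\mathbb R^m$ of bounded sub-Gaussian norm has operator norm $O_P(\sqrt N+\sqrt m)$ (Vershynin, 2018, Theorem 4.6.1). Applying this to the rows $\sqrt m\,z_i^{(s)}$ gives $\|\Sigma_s\|_{\rm op}=O_P(1)$.

The entries of $\Sigma_1-\Sigma_2$ above the diagonal are pairwise independent, with second moment $2/m$ and fourth moment $O(m^{-2})$. Hence $\Lambda^2=(2+o_P(1))N^2/m$, and Proposition 4.4(b) applies when $D\gg m^2$. ∎

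**Lemma B.4.** *The map $z$ of Section 5.2 is a smooth embedding. Its inner products are nonnegative and vanish when $\operatorname{dist}(u,u')\ge4$. With constants independent of $V$,*

$$c\min\{\operatorname{dist}(u,u'),1\}\le\|z(u)-z(u')\|\le C\operatorname{dist}(u,u').$$

*In particular, for uniform $u'$ and $r\le1$, we have $\Pr(\|z(u)-z(u')\|\le r)\le Cr/V$.*

*Proof.* Smoothness and the claims about inner products follow from the definition of $\varphi$. For an integer $a$ and $u\in[a,a+1]$, the coordinate ratio $\varphi(a+1-u)/\varphi(u-a)$ has positive derivative. So $z$ is an immersion. The support of $z(u)$ determines either the integer $u$ or the open unit interval containing $u$, and the ratio then determines $u$. So $z$ is injective.

Integer shifts of $u$ permute the coordinates. Distances between points with $\operatorname{dist}(u,u')\le4$ are therefore those on one fixed compact embedded arc, independent of $V$. Compactness gives the bounds for these pairs. All other pairs are at distance $\sqrt2$. ∎

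*Proof of Theorem 5.2.* Let $\mathcal G$ be the graph joining $i\ne j$ when $\operatorname{dist}(u_i^{(s)},u_j^{(s)})<4$ for at least one $s$. All nonzero off-diagonal entries of $\Sigma_1,\Sigma_2$ lie on edges of $\mathcal G$. The edges at a given vertex are independent, each with probability at most $16/V$.

Let $M$ be the number of vertices in components of size at least three. Each such vertex lies on a path with two edges. First-moment bounds give

$$\#\text{edges}=O_P(N^2/V),\qquad\|\Sigma_s-I\|_F^2=O_P(N^2/V),\qquad M=O_P(N^3/V^2).\tag{7}$$

Call a component of size two an *isolated edge*, and put $P_s=2\sum_{\{i,j\}\text{ isolated}}\Sigma_s(i,j)$.

*Part 1.* If $N\ll V$, all but $o_P(N)$ vertices have degree zero, so $\kappa=o_P(1)$. By Chernoff's bound, the maximum degree is $O(\log N)$ w.h.p. Theorem 4.1 applies, along subsequences if $\alpha\le N^{1-\delta}$ varies.

If $N\gg V$, put $r_0=V/N$. Order the $u_i^{(s)}$ cyclically, and give equal weight to the $\lceil\alpha\rceil$ samples on either side of each sample. This matrix lies in $\mathcal S$. Circular spacings have second moment $O(r_0^2)$, so $\sum W_{ij}\sigma_{ij,s}^2=O_P(Nr_0^2)$.

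By Lemma B.4, the probability that $i$ has a neighbor within $\sqrt{\eta r_0}$ in both groups is at most $CN\eta r_0/V^2\le C\eta$. As for spheres, $Nr_0/J=O_P(1)$. Proposition 4.2 shows that both Problem R and Problem S are consistent.

*Part 2, failure.* If $N\ll V^{4/5}$, then (7) gives $M=o_P(\sqrt N)$, $\|\Sigma_s-I\|_F=o_P(\sqrt N)$, and $o_P(N)$ edges. Since feasible entries are at most $w$ and rows sum to one,

$$\mu(\Sigma_s)\le wP_s+M.$$

Choose perfect matchings $\Pi,\Pi'$ that both contain all isolated edges and share no other edge. Since $\Sigma_s$ is entrywise nonnegative, both $W_\Pi$ and $W_{\Pi'}$ have inner product at least $wP_s$ with $\Sigma_s$. Also $\|W_\Pi-W_{\Pi'}\|_F^2=(2-o_P(1))N$. Theorem 4.3(b) applies.

*Part 2, success.* By part 1 and a subsequence argument, we may assume $V^{4/5}\ll N=O(V)$. Then $F=O_P(\sqrt N)$ by (7).

Call a component $\{i,j,l\}$ a *fork* if its only edges are $ij$ and $il$, and

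$$\rho_1:=\Sigma_1(i,j)\ge\tfrac12,\qquad\rho_2:=\Sigma_2(i,l)\ge\tfrac12,\qquad\Sigma_2(i,j)=\Sigma_1(i,l)=0.$$

Let $Y$ count the forks. By Lemma B.4, an ordered triple meets these internal conditions with probability at least $c/V^2$. It then has no outside neighbor with probability at least $(1-48/V)^N\ge c$. Thus $\mathbb EY\ge cN^3/V^2\gg\sqrt N$.

The neighbors of a vertex are covered by four cliques, one on each side of it in each group. Inserting a vertex therefore affects at most four existing components, so resampling one vertex changes $Y$ by a bounded amount. The Efron–Stein inequality gives $\operatorname{Var}Y=O(N)$. Hence w.h.p. $Y\ge cN^3/V^2$.

We now show that each fork contributes to $\Gamma$. Let $O$ be the union of the components of size at least three that are not forks. The restriction of any $W\in\mathcal S$ to $O\times O$ is doubly substochastic with zero diagonal. It is therefore a convex combination of partial permutation matrices with zero diagonal. Let $\Pi_0$ maximize $\langle\Pi_0,\Sigma_1+\Sigma_2\rangle$ among all such matrices on $O$, and call the maximum $X$. Then $X\le2M$. In a fork, $W_{ij}+W_{il}\le1$. Summing over components gives

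$$\mu(\Sigma_1+\Sigma_2)\le w(P_1+P_2)+X+2\sum_{\text{forks}}\max(\rho_1,\rho_2).\tag{8}$$

Form $\Pi_1$ from $\Pi_0$ by adding the transpositions of all isolated edges and the transposition $(ij)$ in each fork. Form $\Pi_2$ in the same way using $(il)$. Complete each to a permutation without fixed points: close every path of $\Pi_0$ into a cycle, and put the unused vertices on one further cycle. There are at least $Y\ge2$ unused vertices, so this is possible. The symmetrization of $W_{\Pi_s}$ lies in $\mathcal S$ and has inner product at least $w\langle\Pi_s,\Sigma_s\rangle$ with $\Sigma_s$. Thus

$$\mu(\Sigma_1)+\mu(\Sigma_2)\ge w\Big(P_1+P_2+X+2\sum_{\text{forks}}(\rho_1+\rho_2)\Big).\tag{9}$$

Subtracting (8) from (9), the isolated edges cancel exactly:

$$\Gamma\ge2\sum_{\text{forks}}\min(\rho_1,\rho_2)-(1-w)(2M+4Y)\ge Y-o_P(N^3/V^2).$$

The last step uses $w\to1$, $Y\le M$ and (7). So w.h.p. $\Gamma\ge cN^3/V^2\gg\sqrt N$, and Theorem 4.3(a) applies.

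*Part 3.* If $N\ll\sqrt V$, then w.h.p. $\mathcal G$ has no edges, and Proposition 4.4(a) applies. If $N\gg\sqrt V$, Lemma B.4 verifies the hypotheses of Theorem 4.5 with $\nu=1$, $\beta=1/2$, an absolute constant $B$, and $CV$ in place of $V$. Running Algorithm 2 with $\varepsilon\to0$ sufficiently slowly gives a consistent estimator. ∎
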